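\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\La}{\Lambda}
\newcommand{\pf}{\noindent{\bf Proof. }}

\begin{document}
\title{Do enough hops recover maximum likelihood\\ in lattice loglinear models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter of a large discrete graphical model can be estimated from the conditional likelihood of its $r$-hop neighbourhood. The asymptotic variance decreases with $r$, and in simulations two hops nearly match the global maximum likelihood estimate (mle). We ask whether, on a lattice, enough hops always close the gap.

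When the true distribution is translation invariant, we compute the limiting variance exactly, with no assumption on mixing or on the signs of the interactions. The gap closes, for every finite approximation of the lattice, if and only if the part of the sufficient statistics that can be predicted from infinitely far away has singular spectrum. This holds whenever the phases are periodic. It fails in a three-dimensional model whose limiting efficiency we give in closed form.

Without translation invariance, the gap can persist for the binary model on the $L\times L$ four-neighbour lattice. We construct parameters bounded by $b$ such that, for a fixed proportion of the edges, the mle has asymptotic variance $1$, while every regular estimate using the variables within distance $cL$ has asymptotic variance at least $e^{cb}$. Conditioning on only $O(\log L)$ variables causes the same loss, and this order cannot be reduced.
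\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a graph on $p$ vertices, and let $X=(X_v, v\in V)$ be a vector of discrete variables with a positive distribution that is Markov with respect to $G$. Such distributions form an exponential family
\begin{equation}\label{basic}
P_\theta(x)=\exp\Big\{\sum_{j\in J}\theta_jf_j(x)-k(\theta)\Big\},
\end{equation}
where each $f_j$ depends on the variables of one clique. We observe $N$ independent copies of $X$. Since $k(\theta)$ is out of reach for large $p$, the maximum likelihood estimate (mle) is often replaced by local estimates. These go back to the pseudo-likelihood of Besag (1975), and they are combined by consensus as in Liu and Ihler (2012).

Massam and Wang (2015) study the local estimates built on one-hop and two-hop neighbourhoods. They show that the conditional and the relaxed marginal likelihoods give the same estimate when the buffer is the whole outer layer of the neighbourhood. In their experiments on the four-neighbour lattice, whenever the mle exists, the two-hop mean square error is within one percent of that of the mle. It is known that enlarging the neighbourhood lowers the asymptotic variance: see Massam and Wang (2013), Meng et al.\ (2014) for Gaussian models, and the related comparisons of Liang and Jordan (2008) and Mizrahi et al.\ (2014). These results do not identify the limit. Does the variance come down to that of the mle while the neighbourhood is still small compared with the graph?

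On a lattice one expects so, because the conditional likelihood discards only the distribution of the boundary, and the boundary of a large ball is a vanishing fraction of it. For a single field with a fixed number of parameters, the efficiency of block likelihoods was studied by Jan\v{z}ura (1997), and Lai and Lim (2015) obtained efficiency under correlation decay. In the other direction, Koehler et al.\ (2023) showed that score matching can be very inefficient when a sufficient statistic separates two modes of the distribution. That obstruction concerns one direction of the parameter space. We shall see that, in a homogeneous lattice model, finitely many modes cost nothing in the limit for any individual $\theta_j$.

Our first contribution is an exact answer for translation invariant distributions. Split the field of sufficient statistics into its conditional expectation given the tail $\sigma$-field, which we call the frozen field, and a remainder. The remainder has a spectral density $A$. Let $B$ be the density of the absolutely continuous part of the spectrum of the frozen field. Theorem \ref{spectral} shows that the local variances converge to the diagonal entries of $\int A^{-1}$, while the Cram\'er--Rao bounds converge to those of $\int(A+B)^{-1}$. Thus nothing is lost exactly when $B=0$. This covers critical points and the coexistence of periodic phases. In Proposition \ref{three} we give a model on $\Z^3$ with $B\ne0$.

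Our second contribution concerns the binary four-neighbour model of Massam and Wang's experiments, in which each vertex and edge has its own parameter value. Theorem \ref{planar} shows that the answer is negative there. For a fixed proportion of the edges, the efficiency can stay arbitrarily small up to a radius comparable with the side of the lattice. This applies to every regular estimate computed from the local table, whether or not it comes from a likelihood.

Section 2 fixes the notation and describes the local variances. Section 3 treats homogeneous models and Section 4 the four-neighbour lattice. The longer proofs are collected in the Appendix.

\section{Preliminaries}
\subsection{The model}
We use the baseline parametrization, as in Massam and Wang (2015). The variable $X_v$ takes values in a finite set $I_v$ containing $0$. The support of a cell $j$ is $S(j)=\{v: j_v\neq0\}$. The set $J$ consists of the cells whose support is a nonempty clique, and $f_j(x)$ is the indicator of $x_{S(j)}=j_{S(j)}$. The true parameter is $\theta^*$.

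In the binary examples we code the variables by $\pm1$ and take $f_j(x)=\prod_{v\in S(j)}x_v$. This multiplies the parameter of a maximal clique by a constant, so it does not affect ratios of variances for that parameter. The lemmas of this section hold in both codings.

Throughout, the asymptotic variance of an estimate $T_N$ of $\theta_j$ is the variance of the limit law of $\sqrt N(T_N-\theta_j^*)$ as $N\to\infty$, the graph being fixed.

\subsection{Local estimates and their variances}
For a finite set $\La\subset V$, let $J_\La=\{j\in J: S(j)\cap\La\ne\emptyset\}$, and let $\partial\La$ be the set of neighbours of $\La$ outside $\La$. The conditional law of $X_\La$ given $X_{\La^c}$ involves only $X_{\partial\La}$ and $(\theta_j, j\in J_\La)$. Its information matrix is
$$\Gamma_\La=\E\,\Cov\big((f_j)_{j\in J_\La}\mid X_{\La^c}\big).$$
For a real or complex vector $u$ indexed by $J$, put
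$$Q_\La(u)=\E\,\Var\Big(\sum_{j\in J_\La}u_jf_j\;\Big|\;X_{\La^c}\Big).$$
Terms with $j\notin J_\La$ can be added to the sum without changing the conditional variance. Therefore $Q_\La(u)$ increases with $\La$.

The next lemma is a standard kind of curvature bound; compare Dobrushin and Nahapetian (1974) and Vuffray et al.\ (2020). It is proved in the Appendix.

\begin{lemma}\label{curv}
If $\|\theta^*\|_\infty\le b$, then $Q_\La(u)\ge\kappa\sum_{j\in J_\La}|u_j|^2$ with $\kappa=e^{-C(b+1)}$, where $C$ depends only on the maximum degree and on $\max_v|I_v|$.
\end{lemma}

By classical likelihood theory, the conditional mle of $\theta_j$, $j\in J_\La$, has asymptotic variance
\begin{equation}\label{var}
\sigma_\La^2(j)=(\Gamma_\La^{-1})_{jj}=\sup_u\{2\,\mathrm{Re}\,u_j-Q_\La(u)\}.
\end{equation}
This decreases as $\La$ grows. The $r$-hop estimate at $v$ corresponds to the ball $\La$ of radius $r-1$ around $v$. When $V$ is finite, $\sigma_V^2(j)$ is the asymptotic variance of the global mle.

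\begin{lemma}\label{infl}
Let $j\in J_\La$. If $\E(\psi\mid X_{\La^c})=0$ and $\Cov(\psi,f_l)=\delta_{jl}$ for all $l\in J_\La$, then
$$\Var\,\psi\;\ge\;\sigma^2_\La(j)\;\ge\;1/\E\,\Var(f_j\mid X_{\La^c}).$$
\end{lemma}
\pf Let $u$ be real and $g=\sum_{l\in J_\La}u_lf_l$. Then $2u_j=2\E[\psi(g-\E(g\mid X_{\La^c}))]\le\Var\,\psi+Q_\La(u)$, which gives the first inequality. For the second, restrict the supremum in \eqref{var} to vectors supported on $j$. $\square$

\begin{remark}\label{cons}
The influence function of the conditional mle on $\La$ satisfies the assumptions of Lemma \ref{infl} for every set containing $\La$. A weighted average of estimates from sets $\La_1,\ldots,\La_s$ therefore has asymptotic variance between $\sigma^2_{\cup\La_i}(j)$ and $\max_i\sigma^2_{\La_i}(j)$. So the results below also apply to consensus estimates obtained by averaging the $r$-hop estimates at the vertices of $S(j)$.
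\end{remark}

\section{Homogeneous lattice models}
\subsection{The limiting variance}
Let $V=\Z^d\times\{1,\ldots,m\}$, and let $G$ be a connected graph on $V$ with finite degrees. We assume that $G$, the sets $I_v$ and $\theta^*$ are invariant under the translations of $\Z^d$. The invariance of $\theta^*$ is not used in estimation: each $\theta_j$ remains a separate unknown. We identify $J$ with $\Z^d\times\{1,\ldots,q\}$ and write $f_x=(f_{(x,a)})_{a\le q}$.

Let $\mu$ be a translation invariant Gibbs measure for $\theta^*$. This means that, for each finite $\La$, the conditional law of $X_\La$ given $X_{\La^c}$ is proportional to $\exp\sum_{j\in J_\La}\theta_j^*f_j$. The definitions and lemmas of Section 2.2 apply to $\mu$. To speak of a global mle, we need finite models.

\begin{definition}
Let $\La_n\uparrow V$ be finite sets. An approximating sequence is a sequence of minimal exponential families of positive distributions, each on finitely many variables, such that:
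\begin{enumerate}
\item the sufficient statistics of the $n$-th family include $f_j$, $j\in J_{\La_n}$;
\item its other sufficient statistics and its base measure do not depend on $x_{\La_n}$;
\item the true distributions $P_n$ converge to $\mu$ on every finite set of variables.
\end{enumerate}
We denote by $\tau_n^2(j)$ the asymptotic variance of the mle of $\theta_j$ in the $n$-th family.
\end{definition}

Boxes with free, fixed or periodic boundary conditions are examples whenever they converge to $\mu$. Another example is always available. It is the family on $\La_n\cup\partial\La_n$ with densities proportional to
\begin{equation}\label{known}
\mu(x_{\La_n\cup\partial\La_n})\exp\sum_{j\in J_{\La_n}}(\theta_j-\theta_j^*)f_j(x).
\end{equation}
Here the interactions within the buffer $\partial\La_n$ are known, whereas the relaxed marginal model leaves them free.

Let ${\cal T}=\bigcap_\La\sigma(X_{\La^c})$, over finite $\La$, be the tail $\sigma$-field. The \emph{frozen field} is
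$$g_x=\E(f_x\mid{\cal T})-\E f_x,\qquad x\in\Z^d.$$
It is stationary, so it has a spectral measure $\nu$. This is the measure on the $d$-dimensional torus, with values in the positive semidefinite $q\times q$ matrices, such that for finitely supported $u$
$$\E\Big|\sum_xu_x^tg_x\Big|^2=\int\hat u^*\,d\nu\,\hat u,\qquad \hat u(\xi)=\sum_xu_xe^{i\xi\cdot x}.$$
Let $d\xi$ be normalized Lebesgue measure, and write $d\nu=B(\xi)\,d\xi+d\nu_s$ with $\nu_s$ singular.

\begin{theorem}\label{spectral}
The field $f_x-\E(f_x\mid{\cal T})$ has a spectral density $A(\xi)$, whose eigenvalues are at least $\kappa$ almost everywhere. For $j=(0,a)$ the following holds.
\begin{enumerate}
\item[(1)] As $\La\uparrow V$, the variance $\sigma_\La^2(j)$ decreases to
$$\sigma^2_{\rm loc}(j)=\int [A(\xi)^{-1}]_{aa}\,d\xi .$$
\item[(2)] For the sequence \eqref{known}, the variance $\tau_n^2(j)$ increases to
$$\sigma^2_{\rm glob}(j)=\int [(A(\xi)+B(\xi))^{-1}]_{aa}\,d\xi .$$
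For any approximating sequence, the limit points of $\tau_n^2(j)$ lie between $\sigma^2_{\rm glob}(j)$ and $\sigma^2_{\rm loc}(j)$.
\end{enumerate}
Consequently, $\tau_n^2(j)\to\sigma^2_{\rm loc}(j)$ for every $j$ and every approximating sequence if and only if $\nu$ is singular.
\end{theorem}

The proof is in the Appendix. The integral in (2) is the interpolation formula of Kolmogorov (1941), which ignores the singular part of a spectrum. Part (1) says that the local estimates ignore the whole frozen field, including its absolutely continuous part.

\subsection{Models in which the gap closes}
A Gibbs measure is a mixture of extremal Gibbs measures, which we call its phases, and $\E(f_x\mid{\cal T})$ is the mean of $f_x$ in the randomly selected phase (Georgii, 2011, Chapter 7). The next result shows that a loss requires phases which break every translation symmetry.

\begin{corollary}\label{periodic}
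If almost every phase of $\mu$ is invariant under some nonzero translation, then $\sigma^2_{\rm loc}(j)=\sigma^2_{\rm glob}(j)$ for all $j$. This holds in particular if $\mu$ has finitely or countably many phases.
\end{corollary}
\pf Enumerate the nonzero vectors of $\Z^d$. Let $\Omega_t$ be the event that $t$ is the first of them with $g_{x+t}=g_x$ for all $x$. These events are translation invariant and partition the space up to a null set. Hence $\nu=\sum_t\nu_t$, where $\nu_t$ represents the second moments of the field $g_x1_{\Omega_t}$. We have $\int|e^{i\xi\cdot t}-1|^2\,d\nu_t=0$, so $\nu_t$ is carried by a Lebesgue null set. Thus $B=0$.

Suppose now that there are countably many phases. Translations permute them and preserve their weights. Each phase then has a finite orbit, and so it is periodic. $\square$

\medskip
The corollary applies whenever the Gibbs measure is unique, however slowly correlations decay. It applies at every temperature to the nearest-neighbour Ising ferromagnet on $\Z^d$, whose translation invariant Gibbs measures have at most two phases (Raoufi, 2020). It also applies to the Potts ferromagnet on $\Z^2$, which has finitely many phases (Glazman and Manolescu, 2023).

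\subsection{A model in which the gap persists}
Take $\pm1$ variables on $\Z^3\times\{1,2,3\}$. Join $(x,i)$ to $(x',i)$ when $x$ and $x'$ are nearest neighbours with $x_i=x_i'$, and give these edges the parameter $\beta>0$. Also join the three vertices above each $x$ into a triangle. All other parameters have true value $0$.

The true distribution consists of independent planar Ising models, one on each plane perpendicular to an axis. Let $\mu$ be the limit of cubes with free boundary. Each plane then has the symmetric mixture of the plus and minus phases. Let $j$ be the three-way interaction at the origin, whose statistic is $y_0$, where $y_x=X_{(x,1)}X_{(x,2)}X_{(x,3)}$.

\begin{proposition}\label{three}
In every cube with free boundary, the mle of $\theta_j$ has asymptotic variance $1$, and $\sigma^2_{\rm glob}(j)=1$. The limiting efficiency of the local estimates is
$$\frac{\sigma^2_{\rm glob}(j)}{\sigma^2_{\rm loc}(j)}=
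\begin{cases}1&\mbox{if }\sinh2\beta\le1,\\
1-\big(1-(\sinh 2\beta)^{-4}\big)^{3/4}&\mbox{if }\sinh 2\beta>1.\end{cases}$$
\end{proposition}
\pf Changing all the signs in one plane preserves the distribution and commutes with conditioning on $X_{\La^c}$. The statistic $y_0$ changes sign under three such flips. No other $f_l$ changes sign under all of these three. Hence $y_0$ has mean $0$, and row $j$ has no nonzero off-diagonal entry, either in the covariance matrix of the statistics or in $\Gamma_\La$. Since $y_0^2=1$, this proves the first two claims. By the independence of the planes, it also gives
$$\frac1{\sigma_\La^2(j)}=\E\,\Var(y_0\mid X_{\La^c})=1-\prod_{i=1}^3\E\big[\E(X_{(0,i)}\mid X_{\La^c})^2\big].$$
By backward martingale convergence, each factor tends to the square of the spontaneous magnetization. That magnetization is $(1-(\sinh2\beta)^{-4})^{1/8}$ if $\sinh2\beta>1$, and $0$ otherwise (Yang, 1952). $\square$

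\medskip
The efficiency is $1$ up to $\beta\approx0.44$. It is about $0.43$ at $\beta=0.5$ and $0.004$ at $\beta=1$. The frozen part of $y_x$ is proportional to $s_1(x_1)s_2(x_2)s_3(x_3)$, where the $s_i(\cdot)$ are independent signs, and so its spectrum is flat. Such patterns are familiar as the ground states of plaquette models (Savvidy and Wegner, 1994). With only two families of planes there are still uncountably many phases at large $\beta$. They are all invariant in the third direction, however, and by Corollary \ref{periodic} nothing is lost.

\section{The four-neighbour lattice}
\subsection{A loss at every radius}
We now let $G$ be the $L\times L$ four-neighbour lattice, so that $p=L^2$, and consider
\begin{equation}\label{ising}
P_\theta(x)\propto\exp\Big\{\sum_{v\in V}\theta_vx_v+\sum_{uv\in E}\theta_{uv}x_ux_v\Big\},\qquad x\in\{-1,1\}^V.
\end{equation}
An estimate $T_N$ of $\theta_e$ is \emph{regular at $\theta$} if, under $\theta+h/\sqrt N$, the variable $\sqrt N(T_N-\theta_e)-h_e$ has a limit law that does not depend on $h$. The global and conditional mles are regular everywhere. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the variance of this limit law is at least $[k''(\theta)^{-1}]_{ee}$.

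\begin{theorem}\label{planar}
There are absolute constants $c,b_0,L_0>0$ with the following property. For all $b\ge b_0$ and $L\ge L_0$, there exist a parameter $\theta^*$ with $\|\theta^*\|_\infty\le b$, a set $E^*$ of at least $cp$ edges, and a set $D$ of at most $12\log_2p$ vertices, such that for every $e\in E^*$:
\begin{enumerate}
\item[(1)] the global mle of $\theta_e$ has asymptotic variance $1$;
\item[(2)] $\sigma_\La^2(e)\ge e^{cb}$ for every $\La$ meeting $e$ such that $|\La|\le cp$ or $\La\cap D=\emptyset$;
\item[(3)] every estimate of $\theta_e$ that uses only the variables within distance $cL$ of $e$, and is regular at each $\theta$ with $\|\theta\|_\infty\le b$, has asymptotic variance at least $e^{cb}$ at $\theta^*$.
\end{enumerate}
\end{theorem}

The example of Section 3.3 has no direct planar version, because a line of spins does not retain its sign over long distances. We use instead a tree of strips that widen towards the root. The tree distributes $O(\log p)$ random signs, and each leaf receives a different product of them.

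\subsection{An Ising model that holds a codeword}
For $H\ge2$, let ${\cal C}$ be the group of the $2^{H+1}$ functions
$$\varphi(z)=\gamma\prod_{t=1}^Ha_t^{z_t},\qquad z\in\{0,1\}^H,$$
with $\gamma,a_1,\ldots,a_H\in\{-1,1\}$. This is the first-order Reed--Muller code. Two distinct elements of ${\cal C}$ differ on at least half of the points $z$.

\begin{lemma}\label{code}
There is an absolute constant $C\ge1$ with the following property. Let $H\ge2$, $\beta\ge C$ and $L\ge C2^{H/2}$. There exist a model \eqref{ising} with $\|\theta^*\|_\infty\le C\beta$ and disjoint edges $e_z$, $z\in\{0,1\}^H$, with $\theta^*_{e_z}=0$, whose statistics $y_z=f_{e_z}(X)$ satisfy:
\begin{enumerate}
\item[(A)] Each $y_z$ has mean $0$ and is uncorrelated with all the other sufficient statistics.
\item[(B)] On an extension of the probability space, there is a random $\varphi\in{\cal C}$ such that $P(y_z\ne\varphi(z))\le\eta=Ce^{-2\beta}$ for every $z$.
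\item[(C)] There are four disjoint rectangles, indexed by $\{0,1\}^2$, such that $e_z$ lies in the one with index $(z_{H-1},z_H)$. If $W$ is one of them and $e_{z'},e_{z''}$ lie in two different rectangles other than $W$, then $y_{z'}$, $y_{z''}$ and $y_{z'}y_{z''}$ have conditional mean $0$ given $X_W$.
\end{enumerate}
\end{lemma}
The construction is given in the Appendix.

\medskip
\noindent{\bf Proof of Theorem \ref{planar}.}
Apply the lemma with $\beta=b/C$ and the largest admissible $H$. Then $p/(2C^2)\le2^H\le p/2$. Let $E^*$ consist of the edges $e_z$ whose neighbourhood of radius $cL$ stays in the rectangle containing $e_z$. At most $16L(cL+2)$ edges $e_z$ are excluded. Hence $|E^*|\ge cp$ if $c$ is small and $L$ is large. Statement (1) follows from (A), since $\Var\,y_z=1$.

To prove (2), call a list $Z$ of points of $\{0,1\}^H$ \emph{separating} if any two distinct elements of ${\cal C}$ differ on at least a quarter of its entries. Suppose that $Z$ is separating and that the edges indexed by $Z$ do not meet $\La$. Let $\hat\varphi$ be an element of ${\cal C}$ closest to $y$ in Hamming distance on $Z$. It is a function of $X_{\La^c}$. It equals $\varphi$ unless $y$ and $\varphi$ differ on at least an eighth of $Z$. By (B) and Markov's inequality, this has probability at most $8\eta$. Therefore, for every $z$,
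$$\E\,\Var(y_z\mid X_{\La^c})\le\E(y_z-\hat\varphi(z))^2\le36\eta ,$$
and Lemma \ref{infl} gives $\sigma^2_\La(e_z)\ge1/(36\eta)$.

If $|\La|\le cp\le2^H/4$, then at least three quarters of the edges $e_z$ avoid $\La$, and their indices form a separating list. To obtain $D$, draw $6(H+1)$ points independently and uniformly. By Hoeffding's inequality, applied to each element of ${\cal C}$ other than the identity, the list fails to be separating with probability at most $2^{H+1}e^{-6(H+1)/8}<1$. Fix a separating list of this length, and let $D$ be the set of endpoints of its edges. Then $|D|\le12(H+1)\le12\log_2p$.

To prove (3), let $W$ be the rectangle containing $e=e_z$, and choose $z',z''$ as in (C). Obtain $\theta'$ from $\theta^*$ by raising the parameters of $e_{z'}$ and $e_{z''}$ from $0$ to $\beta$. With $\tau=\tanh\beta$, we have
$$\frac{dP_{\theta'}}{dP_{\theta^*}}=(1+\tau y_{z'})(1+\tau y_{z''})\le4 .$$
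Indeed, the two sides are proportional, and by (C) the right side has conditional mean $1$ given $X_W$. This also shows that $X_W$ has exactly the same law under $\theta'$ and $\theta^*$. Since $\theta'_e=\theta^*_e$, an estimate based on $X_W$ has the same asymptotic variance at the two points.

Let $w=z+z'+z''$ modulo $2$, so that $w\ne z$. Every $\varphi\in{\cal C}$ satisfies $\varphi(z)\varphi(z')\varphi(z'')\varphi(w)=1$. Hence $P_{\theta'}(y_zy_{z'}y_{z''}y_w\ne1)\le4\cdot4\eta$. Under $\theta'$, each of $y_{z'}$ and $y_{z''}$ equals $-1$ with probability $(1-\tau)/2\le\eta$. It follows that $P_{\theta'}(y_z\ne y_w)\le18\eta$. By the Cauchy--Schwarz inequality,
$$[k''(\theta')^{-1}]_{ee}\ge\frac1{\Var_{\theta'}(y_z-y_w)}\ge\frac1{72\eta}.$$
The convolution theorem at $\theta'$ gives this lower bound for the estimate. Finally, $1/(72\eta)=e^{2b/C}/(72C)\ge e^{cb}$ when $c\le1/C$ and $b_0$ is large. $\square$

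\subsection{Sharpness}
The order of the loss in Theorem \ref{planar} is the largest possible. By Lemma \ref{curv}, even the one-hop estimate has asymptotic variance at most $e^{C(b+1)}$. The variance of the mle is always at least $1/\Var f_e\ge1$. In the worst case, then, going from one hop to $cL$ hops can change only the constant in the exponent.

The order of $|D|$ is also the smallest possible.

\begin{proposition}\label{rank}
In a binary model with $\|\theta^*\|_\infty\le b$, let $D\subset V$ and $\La=V\setminus D$. Then
$$\sum_{j\in J_\La}\big(\sigma_\La^2(j)-\sigma_V^2(j)\big)\le2^{|D|}/\kappa .$$
\end{proposition}
\pf Let $\Sigma_\La$ be the covariance matrix of $(f_j)_{j\in J_\La}$. Restricting the supremum in \eqref{var} gives $\sigma_V^2(j)\ge(\Sigma_\La^{-1})_{jj}$. The matrix $\Sigma_\La-\Gamma_\La$ is the covariance matrix of a function of $X_D$, so its rank is less than $2^{|D|}$. The positive semidefinite matrix $\Gamma_\La^{-1}-\Sigma_\La^{-1}=\Gamma_\La^{-1}(\Sigma_\La-\Gamma_\La)\Sigma_\La^{-1}$ has the same rank, and its eigenvalues are at most $1/\kappa$. Taking its trace gives the result. $\square$

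\medskip
For fixed $b$, a fixed loss on a fixed proportion of the parameters therefore requires $|D|\ge\log_2p-O(1)$.

\section{Conclusion}
A local conditional likelihood discards whatever can be predicted from outside its neighbourhood. In a homogeneous lattice model, we have shown that this is harmless in the limit exactly when the frozen field has singular spectrum. Ordinary phase transitions therefore do not prevent local estimates from approaching the efficiency of the mle. We have also shown that the geometry of the lattice gives no such guarantee by itself. The loss can persist in a homogeneous model in three dimensions, and in an inhomogeneous binary model in two.

Both examples rely on exact symmetries, and we make no claim about typical parameter values. We also do not know whether a homogeneous model on $\Z^2$ can have $B\neq0$. By Corollary \ref{periodic}, such a model would need phases with no translation symmetry at positive temperature.

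\section{Appendix}
\subsection{Proof of Lemma \ref{curv}}
Let $g=\sum_{j\in J_\La}u_jf_j$ and $v\in\La$. Every conditional probability of $X_v$ given the other variables is at least $e^{-C(b+1)}$. With a larger $C$, the same bound holds for the probability of every configuration on $v$ and its neighbours. For $j\in J_{\{v\}}$, M\"obius inversion (Fourier inversion in the $\pm1$ coding) writes $u_j$ as a combination of boundedly many differences $g(x)-g(x')$, with bounded coefficients, where $x$ and $x'$ differ only at $v$. Increasing $C$ again, we obtain
$$Q_{\{v\}}(u)\ge e^{-C(b+1)}\sum_{j\in J_{\{v\}}}|u_j|^2 .$$

Let $U\subset\La$ contain no two neighbours. Given $X_{U^c}$, the variables in $U$ are independent, and $g$ is a sum of functions of one of them at a time. Hence $Q_\La(u)\ge Q_U(u)=\sum_{v\in U}Q_{\{v\}}(u)$. If the maximum degree is $\Delta$, then $\La$ can be split into $\Delta+1$ such sets. Averaging over them gives $Q_\La(u)\ge(\Delta+1)^{-1}\sum_{v\in\La}Q_{\{v\}}(u)$, and the lemma follows. $\square$

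\subsection{Proof of Theorem \ref{spectral}}
We work in the complex space $\ell^2(J)$ and follow the method of monotone convergence of quadratic forms (Simon, 1978). We use the following representation theorem (Kato, 1966, Chapter VI; Simon, 1978). If a quadratic form $Q$ with values in $[0,\infty]$ is lower semicontinuous and finite on a dense subspace, then there is a unique self-adjoint $T\ge0$ such that $Q(u)=\|T^{1/2}u\|^2$ on the domain of $T^{1/2}$ and $Q(u)=\infty$ elsewhere.

\medskip
\noindent{\it The density $A$.} Let $Q(u)=\sup_\La Q_\La(u)$. As an increasing limit of continuous quadratic forms, $Q$ is a lower semicontinuous quadratic form. It is translation invariant, and $Q(u)\ge\kappa\|u\|^2$ by Lemma \ref{curv}. For finitely supported $u$, backward martingale convergence gives
\begin{equation}\label{thermal}
Q(u)=\E\Big|\sum_ju_j\big(f_j-\E(f_j\mid{\cal T})\big)\Big|^2<\infty .
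\end{equation}
The representation theorem thus applies, and $T\ge\kappa$. By uniqueness, the bounded operator $T^{-1}$ commutes with translations. It therefore acts on Fourier transforms as multiplication by a Hermitian matrix $R(\xi)$ with eigenvalues in $[0,1/\kappa]$. Since $T^{-1}$ is injective, $R(\xi)$ is invertible almost everywhere. With $A=R^{-1}$, we get
\begin{equation}\label{mult}
Q(u)=\int\hat u^*A\,\hat u\,d\xi\qquad\mbox{for all }u\in\ell^2(J).
\end{equation}
Comparing \eqref{thermal} and \eqref{mult} shows that $A$ is integrable and is the spectral density claimed.

\medskip
\noindent{\it Statement (1).} Let $s$ be the decreasing limit of $\sigma^2_{\La_n}(j)$ along $\La_n\uparrow V$. Since $u_j=\int\hat u_a\,d\xi$, maximizing for each $\xi$ in \eqref{mult} gives
$$\sup_{u\in\ell^2(J)}\{2\,\mathrm{Re}\,u_j-Q(u)\}=\sigma^2_{\rm loc}(j).$$
As $Q_\La\le Q$, formula \eqref{var} yields $s\ge\sigma^2_{\rm loc}(j)$.

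Conversely, let $u^{(n)}$ be column $j$ of $\Gamma_{\La_n}^{-1}$, extended by zeros. It attains the supremum in \eqref{var}, and $\|u^{(n)}\|\le1/\kappa$. A subsequence converges coordinatewise to some $u\in\ell^2(J)$. For a fixed $\La$ and large $n$,
$$s\le2u_j^{(n)}-Q_{\La_n}(u^{(n)})\le2u_j^{(n)}-Q_\La(u^{(n)}).$$
The right side involves finitely many coordinates, so $s\le2u_j-Q_\La(u)$. Letting $\La\uparrow V$ gives $s\le2u_j-Q(u)\le\sigma^2_{\rm loc}(j)$.

\medskip
\noindent{\it Statement (2).} The frozen field is orthogonal to the field $f_x-\E(f_x\mid{\cal T})$. The spectral measure of $f_x-\E f_x$ is therefore $d\rho=(A+B)\,d\xi+d\nu_s$. Let $\Sigma_\La$ be the covariance matrix of $(f_l)_{l\in J_\La}$ under $\mu$. For the sequence \eqref{known} we have $\tau_n^2(j)=(\Sigma_{\La_n}^{-1})_{jj}$. This increases to the supremum, over trigonometric polynomials $w$, of
$$\Phi(w)=2\,\mathrm{Re}\int w_a\,d\xi-\int w^*\,d\rho\,w .$$
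Dropping $\nu_s$ and maximizing for each $\xi$ shows that $\Phi\le\sigma^2_{\rm glob}(j)$. Equality holds for the bounded function $w$ that is zero on a null set carrying $\nu_s$ and equals column $a$ of $(A+B)^{-1}$ elsewhere. The functional $\Phi$ is continuous on $L^2(d\xi+d\,\mathrm{tr}\rho)$, where trigonometric polynomials are dense. Hence the supremum is $\sigma^2_{\rm glob}(j)$.

Now take any approximating sequence and a fixed $\La$ with $j\in J_\La$. Then $\tau_n^2(j)$ is the supremum of $2u_j-\Var_{P_n}(\sum_l u_lf_l)$, where the sum runs over all the statistics of the $n$-th family. Let $\La_n\supset\La$. Restricting $u$ to $J_\La$ lowers this supremum. Replacing the variance by the expected conditional variance given $X_{\La^c}$ raises it. Thus
$$[\Sigma_\La(P_n)^{-1}]_{jj}\le\tau_n^2(j)\le[\Gamma_\La(P_n)^{-1}]_{jj}.$$
Both matrices depend continuously on the law of $X_{\La\cup\partial\La}$, and their limits are invertible. Letting $n\to\infty$ and then $\La\uparrow V$ completes the proof of (2).

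Finally, $A^{-1}-(A+B)^{-1}$ is positive semidefinite, and its trace vanishes only where $B=0$. So the two limits agree for every $a$ if and only if $B=0$ almost everywhere. $\square$

\subsection{Proof of Lemma \ref{code}}
We first describe a system of parity constraints, then make it planar, and then turn it into an Ising model. The layout is a variant of the H-tree of circuit design (Mead and Rem, 1979). The use of redundancy that grows with the scale is familiar from reliable computation (G\'acs, 2001). That planar Ising models with fields can simulate other spin systems is the theme of De las Cuevas and Cubitt (2016). Here we need exact symmetries, with parameters and an area per leaf that are bounded independently of $H$.

\medskip
\noindent{\it Step 1: a tree of buses.} We work on a grid of unit squares, called tiles. A \emph{bus of height $h$} is a horizontal or vertical strip made of $h+1$ parallel \emph{tracks}, numbered $0,\ldots,h$, each $h+1$ tiles wide.

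We define rectangles $R_h$, each with a main bus of height $h$ running along a whole side. The rectangle $R_0$ is one tile, regarded as a vertical bus. For odd $h$, place two copies of $R_{h-1}$ side by side and add $(h+1)^2$ rows beneath them. These rows form the main bus of $R_h$, which is horizontal. Prolong the vertical main buses of the two copies across the new rows, and call them the first and second \emph{child} of the new bus. For even $h\ge2$, do the same with rows and columns exchanged.

If $R_h$ has length $l_h$ along its main bus and width $w_h$, then
$$l_h=2w_{h-1},\qquad w_h=l_{h-1}+(h+1)^2.$$
Both are therefore $O(2^{h/2})$, and so is the length of a bus of height $h$ after prolongation. The buses of $R_H$ form a binary tree. Parallel buses are disjoint, and each track of a child crosses each track of its parent completely. We label a leaf by $z\in\{0,1\}^H$, where $z_h=1$ when its ancestor of height $h-1$ is a second child. A leaf counts as its own ancestor.

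A bus of height $h$ carries \emph{wires} $a_0,\ldots,a_h$ and $\gamma$. The wire $a_t$ occupies track $t$, and $\gamma$ also occupies track $h$. Each wire has its own $\pm1$ variable in each tile of its track, so a tile holds at most four variables. We impose the following constraints, in which primes mark a child of a bus of height $h$.
\begin{enumerate}
\item[(i)] The variables of one wire in two adjacent tiles are equal.
\item[(ii)] For $t\le h-1$, we have $a_t'=a_t$ in each tile where these two wires cross.
\item[(iii)] In each tile where $\gamma'$ crosses $\gamma$, we have $\gamma'=\gamma$ for a first child and $\gamma'=\gamma a_h$ for a second child.
\end{enumerate}
The solutions form a group ${\cal G}$ under coordinatewise multiplication. A solution is constant on each wire, and it is determined by arbitrary values $\gamma,a_0,\ldots,a_H$ on the root bus. Let $s_z$ be the $\gamma$ variable in the original tile $R_0$ of leaf $z$. In a solution,
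\begin{equation}\label{leaf}
s_z=\gamma\prod_{t=1}^Ha_t^{z_t}.
\end{equation}
We superpose three separate copies of this system on the same tiles, and call their variables and constraints \emph{original}. The solution group is now ${\cal G}^3$.

\medskip
\noindent{\it Step 2: a planar system.} Draw the graph that joins each constraint to its variables. In the original tile of each leaf, add a node joined to $s_z^{(1)},s_z^{(2)},s_z^{(3)}$. Each constraint and its edges are drawn within the one or two tiles concerned. At most twelve edges pass through a side of a tile, and we let them do so at standard positions. We arrange that edges cross only in pairs and inside tiles, and that only finitely many different tile drawings occur, independently of $H$. We then make three kinds of replacement, each inside a small disc.
\begin{enumerate}
\item[(a)] Where an edge from a variable $x$ crosses an edge from a variable $y$, introduce variables $x_1,y_1,t,x_2,y_2$ and the constraints
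$$x_1=x,\quad y_1=y,\quad t=x_1y_1,\quad y_2=tx_1,\quad x_2=ty_1 .$$
Continue the two edges from $x_2$ and $y_2$. This is the usual planar crossover (McColl, 1981), and it forces $x_2=x$ and $y_2=y$.
\item[(b)] Replace the added node at leaf $z$ by two variables $u_z,v_z$. Constrain $u_z$ to be the product of the first two neighbours of the node, and $v_z$ to equal the third. Join $u_z$ and $v_z$ by an edge $e_z$ that carries no constraint.
\item[(c)] Replace each variable of degree more than three by a path of copies, constrained to be equal, with each copy taking one of the edges. Then insert one more copy on each edge leading to a three-variable constraint. Each variable of such a constraint now belongs to exactly one other constraint, which is an equality.
\end{enumerate}
We call the variables of the new system \emph{visible}, and we represent each original variable by one of its copies in its own tile. The new system is planar and has the following properties.
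\begin{enumerate}
\item[(P1)] Its solutions correspond bijectively to ${\cal G}^3$. On solutions, each visible variable is a product of at most two original variables, and $u_zv_z=s_z^{(1)}s_z^{(2)}s_z^{(3)}$.
\item[(P2)] Each tile contains a bounded number of constraints. Each original constraint follows from the new constraints in the one or two tiles concerned. So does the identity for $u_zv_z$.
\end{enumerate}
Every constraint has the form $x_F=\prod_{v\in F}x_v=1$, with $|F|=2$ or $3$. We give the visible variables the law
\begin{equation}\label{parity}
P(x)\propto\exp\Big\{\beta\sum_Fx_F\Big\}.
\end{equation}

\medskip
\noindent{\it Step 3: the Ising model.} An equality constraint becomes an edge with parameter $\beta$, and $e_z$ gets the parameter $0$. For a constraint $x_1x_2x_3=1$, add a hidden spin $w$ with weight $\exp\{Kw(x_1+x_2+x_3-1)\}$. Summing over $w$ gives $2\cosh K(x_1+x_2+x_3-1)$. In the multilinear expansion of the logarithm of this function, the coefficient of $x_1x_2x_3$ is
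$$\frac18\log\frac{\cosh^4 2K}{\cosh4K}.$$
This is $0$ at $K=0$ and is at least $(K-\log2)/2$. It therefore equals $\beta$ for some $0<K\le2\beta+1$. The linear and quadratic coefficients are $O(\beta)$. We cancel them exactly by parameters on the vertices $x_1,x_2,x_3$ and on a triangle of edges around $w$.

By (c), the resulting plane graph has maximum degree four. Every such graph can be drawn along the lines of a square grid with the same embedding (Tamassia, 1987). There are finitely many tile types. Hence, for an absolute constant $M$, each tile can be drawn in an $M\times M$ block, with the outgoing edges routed to matching positions. After doubling the scale, the whole drawing is an induced subgraph of the lattice. The vertices $u_z,v_z$ have degree two, so we may slide them along their path until $e_z$ is a single lattice edge.

Any other edge, with parameter $\lambda$, has become a path of bounded length $n$. Give its edges parameters $\lambda_i$ of equal absolute value with $\prod_{i\le n}\tanh\lambda_i=\tanh\lambda$. Summing over the inner spins then reproduces the edge exactly, and $|\lambda_i|\le|\lambda|+O(1)$. All the remaining parameters of the $L\times L$ lattice are set to $0$.

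We have obtained a model \eqref{ising} with parameters $O(\beta)$, and the drawing has side $O(2^{H/2})$. The visible variables have law \eqref{parity}. We call the vertices and edges that implement one constraint its \emph{gadget}. Given the visible variables, the hidden spins of different gadgets are independent, and the law of each group depends only on the variables of its constraint. Spins outside the drawing are independent uniform signs.

\medskip
\noindent{\it Step 4: proof of (A).} The group ${\cal G}^3$ acts on the visible variables by multiplication and preserves \eqref{parity}. Each monomial is multiplied by a character of ${\cal G}^3$, and monomials with different characters are orthogonal. By \eqref{leaf} and (P1), the characters of the $y_z=u_zv_z$ are distinct, and each is nontrivial on all three factors of ${\cal G}^3$. So the $y_z$ are centred and mutually orthogonal.

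Let $f_j$ be any other statistic. If it contains a spin outside the drawing, it is orthogonal to $y_z$. Otherwise, because the drawing is an induced subgraph, $f_j$ belongs to the gadget of one constraint $F$. Its conditional expectation given the visible variables is a combination of monomials in the variables of $F$. Since $|F|\le3$ and $x_F$ has trivial character, each of these monomials has either the trivial character or that of a single visible variable. By (P1), such a character is trivial on at least one factor of ${\cal G}^3$. Hence $\E(f_jy_z)=0$.

\medskip
\noindent{\it Step 5: proof of (B).} We use the coupling of Edwards and Sokal (1988). Given the spins, declare each satisfied constraint \emph{active} with probability $\pi=1-e^{-2\beta}$, independently. Violated constraints are inactive. The probability that the active set is $\omega$ is proportional to
$$\Big(\frac{\pi}{1-\pi}\Big)^{|\omega|}2^{-\mathrm{rank}(\omega)},$$
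where the rank is taken over the field with two elements. Adding one constraint raises the rank by at most one. So, given the status of all the others, a constraint is active with probability at least $\pi/(2-\pi)=\tanh\beta$. The active set therefore stochastically dominates an independent selection with this probability.

Call a tile \emph{good} if all its constraints are active. By (P2), the good tiles dominate an independent field in which a tile is bad with probability $\epsilon=O(e^{-2\beta})$. Suppose that a track of width $h+1$ has no lengthwise crossing by adjacent good tiles. Then it is crossed widthwise by a self-avoiding path of bad tiles, with diagonal steps allowed. Counting the first $h+1$ tiles of this path bounds the probability by $O(2^{h/2})(8\epsilon)^{h+1}$. For a given leaf, the probability that some track of one of its ancestors has no good crossing is thus at most
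$$\sum_{h\ge0}(h+1)\,O(2^{h/2})\,(8\epsilon)^{h+1}=O(e^{-2\beta}),$$
provided that $\beta$ exceeds an absolute constant.

In each track that has a good crossing, select one by a fixed rule. By (P2) and (i), each wire of the track is constant along the selected crossing. Call this constant the value of the wire. Define $\varphi$ as the product, over the three copies, of the right side of \eqref{leaf} evaluated at the values of the root wires. If a root track has no good crossing, put $\varphi=1$. In either case $\varphi\in{\cal C}$.

Suppose that all the tracks of the ancestors of $z$ have good crossings. The selected crossings of a child track and a parent track share a tile, and this tile is good. So the values of the wires satisfy (ii) and (iii) all the way from the root to the leaf. The track of the leaf has width one, so its crossing contains the tile of $s_z$. Hence $y_z=\varphi(z)$, which proves (B).

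\medskip
\noindent{\it Step 6: proof of (C).} The four rectangles are the unions of the blocks of the four copies of $R_{H-2}$ in $R_H$. Let $W$ be the one with index $(\alpha_1,\alpha_2)$. In the first factor of ${\cal G}^3$, consider the four solutions whose root values satisfy
$$a_0=\cdots=a_{H-2}=1,\qquad\gamma=a_{H-1}^{\alpha_1}a_H^{\alpha_2}.$$
They equal $1$ on every wire that meets $W$. They therefore fix the visible variables of every gadget that meets $W$. So they fix the conditional expectation, given the visible variables, of any function of $X_W$.

On the other hand, these solutions multiply $y_z$ by $a_{H-1}^{z_{H-1}+\alpha_1}a_H^{z_H+\alpha_2}$. For $z',z''$ as in (C), each of $y_{z'}$, $y_{z''}$ and $y_{z'}y_{z''}$ changes sign under one of the four solutions. Each is therefore orthogonal to all functions of $X_W$. $\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
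Besag, J. (1975). Statistical analysis of non-lattice data. {\it The Statistician} 24, 179--195.

De las Cuevas, G. and Cubitt, T. S. (2016). Simple universal models capture all classical spin physics. {\it Science} 351, 1180--1183.

Dobrushin, R. L. and Nahapetian, B. S. (1974). Strong convexity of the pressure for the lattice systems of classical statistical physics. {\it Teor. Mat. Fiz.} 20, 223--234.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. {\it Phys. Rev. D} 38, 2009--2012.

G\'acs, P. (2001). Reliable cellular automata with self-organization. {\it J. Stat. Phys.} 103, 45--267.

Georgii, H.-O. (2011). {\it Gibbs Measures and Phase Transitions}, 2nd ed. De Gruyter.

Glazman, A. and Manolescu, I. (2023). Structure of Gibbs measures for planar FK-percolation and Potts models. {\it Probab. Math. Phys.} 4.

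Jan\v{z}ura, M. (1997). Asymptotic results in parameter estimation for Gibbs random fields. {\it Kybernetika} 33, 133--159.

Kato, T. (1966). {\it Perturbation Theory for Linear Operators}. Springer.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. {\it Proc. ICLR}.

Kolmogorov, A. N. (1941). Stationary sequences in Hilbert space. {\it Bull. Moscow State Univ. Math.} 2.

Lai, T. L. and Lim, J. (2015). Asymptotically efficient parameter estimation in hidden Markov spatio-temporal random fields. {\it Statist. Sinica} 25, 403--421.

Liang, P. and Jordan, M. I. (2008). An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. {\it Proc. ICML}.

Liu, Q. and Ihler, A. (2012). Distributed parameter estimation via pseudo-likelihood. {\it Proc. ICML}.

Massam, H. and Wang, N. (2013). Distributed parameter estimation of discrete hierarchical models via marginal likelihoods. arXiv:1310.5666.

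Massam, H. and Wang, N. (2015). A local approach to estimation in discrete loglinear models. arXiv:1504.05434.

McColl, W. F. (1981). Planar crossovers. {\it IEEE Trans. Comput.} 30, 223--225.

Mead, C. and Rem, M. (1979). Cost and performance of VLSI computing structures. {\it IEEE J. Solid-State Circuits} 14, 455--462.

Meng, Z., Wei, D., Wiesel, A. and Hero, A. O. (2014). Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. arXiv:1303.4756.

Mizrahi, Y. D., Denil, M. and de Freitas, N. (2014). Distributed parameter estimation in probabilistic graphical models. arXiv:1406.3070.

Raoufi, A. (2020). Translation-invariant Gibbs states of the Ising model: general setting. {\it Ann. Probab.} 48, 760--777.

Savvidy, G. K. and Wegner, F. J. (1994). Geometrical string and spin systems. {\it Nucl. Phys. B} 413, 605--613.

Simon, B. (1978). A canonical decomposition for quadratic forms with applications to monotone convergence theorems. {\it J. Funct. Anal.} 28, 377--385.

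Tamassia, R. (1987). On embedding a graph in the grid with the minimum number of bends. {\it SIAM J. Comput.} 16, 421--444.

van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

Vuffray, M., Misra, S. and Lokhov, A. Y. (2020). Efficient learning of discrete graphical models. arXiv:1902.00600.

Yang, C. N. (1952). The spontaneous magnetization of a two-dimensional Ising model. {\it Phys. Rev.} 85, 808--816.
\par\endgroup
\end{document}
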